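# Nearly Tight Integrality Gaps for Demand-Independent Linear Formulations of the Unit Stop Number Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Unit Stop Number Problem, passengers must be assigned to vehicles of capacity $C$ so that the vehicles stop as few times as possible. Baïou, Colares and Kerivin showed that the natural linear relaxation only counts the stations, and proposed looking for stronger reformulations. We determine, up to logarithmic factors, how strong a small reformulation can be. We work in the usual model of approximate extended formulations: the constraints depend on the stations and the capacity, and the demands enter the objective through a penalty for leaving them unserved.

Consider instances without parallel demands in which $n$ pick-up stations precede $n$ drop-off stations, and let $C\le n^2$. We prove that the best integrality gap attainable with polynomial size and polynomial penalty is
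$$\min\{C^{1/2},\;n^{1/2}C^{-1/4}\}$$
up to a polylogarithmic factor. Two counting inequalities attain this gap. The lower bound needs no complexity assumption, and the gap remains polynomial at size $\exp(n^{c})$ for a constant $c>0$ and suitable $C$. The reason is that on random instances with $\Theta(\sqrt C)$ demands per station, a formulation whose size and penalty are at most $N$, where $N\ge n$, has value $O(n(\log n\log N)^{10})$ with high probability. For formulations strengthened vehicle by vehicle, the same bound holds with exact covering constraints and no penalty.

*Keywords:* Combinatorial optimization, dial-a-ride, extended formulations, integrality gap, edge partitioning

## 1. Introduction

A driverless shuttle on a one-way circuit loses time and energy whenever it pulls into a station. An operator with several shuttles therefore wants passengers who use the same stations to travel together. Pimenta et al. (2017) modeled this task as the Stop Number Problem. The same combinatorial question arises in optical networks, where the passengers are traffic requests and the stops are multiplexers.

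Exact methods for the problem suffer from weak lower bounds. Baïou et al. (2022) proved that the linear relaxation of the natural integer program always equals the number of stations. They developed several families of cutting planes, yet 30 of their 54 test instances, none with more than 55 demands, remained unsolved after two hours. They concluded by suggesting that a reformulation might give tight relaxations without so many cuts.

This paper studies that suggestion. We show that on random instances, every small formulation whose constraints do not depend on the demands returns the number of stations up to logarithmic factors, while the optimum can be polynomially larger.

### 1.1. The problem and its relaxations

Logarithms are in base 2. We write $[t]=\{1,\dots,t\}$, $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. The incidence vector of a set $F$ is $\mathbf 1_F$.

An instance of the *Unit Stop Number Problem* (USNP) consists of an ordered set $V$ of stations, a capacity $C$, and a set $E$ of $m$ demands. Demand $e$ occupies one seat from its pick-up station $o_e$ to its drop-off station $d_e>o_e$. A solution partitions $E$ among vehicles, none of which may carry more than $C$ demands at a time. A vehicle serving $F\subseteq E$ stops at the set $V(F)$ of endpoints of $F$. The least total number of stops is denoted $\operatorname{opt}(E)$.

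With a fleet $K$ of $m$ vehicles, the natural formulation USNP-XY minimizes $\sum_{i\in K}\sum_{v\in V}y^i_v$ over binary vectors satisfying
$$\sum_{i\in K}x^i_e=1,\qquad \sum_{e:\,o_e\le v<d_e}x^i_e\le C,\qquad x^i_e\le y^i_{o_e},\qquad x^i_e\le y^i_{d_e}.\tag{1}$$

In *Intersection-USNP*, all pick-up stations precede all drop-off stations, so a vehicle serves at most $C$ demands in total. Let $U_n$ be the set of all $n^2$ demands from $n$ pick-up stations to $n$ later drop-off stations. The instances $E\subseteq U_n$ are also the bipartite instances of the $k$-Edge-Partitioning Problem with $k=C$.

A lower bound on formulations must restrict how they depend on the instance. Otherwise one could add the single inequality stating that the objective is at least $\operatorname{opt}(E)$. Following Chan et al. (2016) and Braun, Pokutta and Zink (2015), we fix the feasible region and encode the instance in the objective.

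**Definition 1.** Let $U$ be a finite set of potential demands. A *relaxation* of $(U,C)$ consists of a *penalty* $M\ge2$ and a polyhedron $P\subseteq[0,1]^U\times\mathbb R_+$ that contains $(\mathbf 1_F,\operatorname{opt}(F))$ for every $F\subseteq U$. Its value on $E\subseteq U$ is
$$\operatorname{lp}(E)=\min\Big\{s+M\sum_{e\in E}(1-z_e):(z,s)\in P\Big\}.$$
Its *size* is the least number of inequalities in a linear system that projects onto $P$, where any number of extra variables and equations is allowed. Its *gap* is the supremum of $\operatorname{opt}(E)/\operatorname{lp}(E)$ over nonempty sets $E\subseteq U$.

Here $z_e$ indicates that $e$ is served and $s$ counts the stops. Clearly $\operatorname{lp}(E)\le\operatorname{opt}(E)$. An unserved demand can be given its own vehicle, so $\operatorname{opt}(E)\le\operatorname{opt}(F)+2|E\setminus F|$. Hence the convex hull of the points in Definition 1 has gap 1.

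The definition allows arbitrary real coefficients, constraints that link vehicles, and symmetry-breaking constraints. It also covers any procedure that selects cuts from a pool fixed in advance, with the whole pool counted in the size. A large penalty amounts to imposing $z_e=1$ on $E$ within the tolerance $2|E|/M$.

### 1.2. Literature review

Baïou et al. (2021, 2022) proved NP-hardness results for USNP and Intersection-USNP, and the latter paper studies the polytope of USNP-XY. For $k$-Edge-Partitioning, Goldschmidt et al. (2003) gave an $O(\sqrt k)$-approximation based on a counting bound that we reuse in Section 2. For traffic grooming on paths and rings with fixed capacity, Flammini et al. (2008) obtained a logarithmic ratio and Amini et al. (2009) proved APX-completeness. Amini et al. also gave an $O(n^{1/3}\log^2n)$-approximation for arbitrary capacity. We know of no earlier lower bound on the gap of general linear formulations of these problems.

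Lower bounds for extended formulations go back to Yannakakis (1991). Exponential bounds for exact formulations were proved by Fiorini et al. (2015) and Rothvoss (2017). Polynomial gaps for the clique problem are due to Braun, Fiorini, Pokutta and Steurer (2015) and to Braverman and Moitra (2013). For Densest $k$-Subgraph, which is closely related to loading a single vehicle, Bhaskara et al. (2012) proved polynomial gaps for specific hierarchies.

The work closest to our proof concerns constraint satisfaction: Chan et al. (2016), Kothari et al. (2017), and especially Brown-Cohen and Raghavendra (2020), who treat random instances. Like the last authors, we test a nonnegative factorization against a signed measure of low degree, inspired by the pseudo-calibration of Barak et al. (2019). We decompose nonnegative functions in the manner of Göös et al. (2016) and Kupavskii and Zakharov (2024). Our moment estimates are weak forms of the global hypercontractivity of Keevash et al. (2024) and Keller et al. (2023), and we prove the forms we need.

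### 1.3. Our contribution

Throughout the paper, whenever $U_n$ is used we assume $n\ge2$ and $1\le C\le n^2$, and we put
$$\Gamma(n,C)=\min\{C^{1/2},\;n^{1/2}C^{-1/4}\}.$$
This quantity peaks at $n^{1/3}$, for $C=n^{2/3}$.

Section 2 gives a relaxation of $(U_n,C)$ with $O(n^2)$ inequalities and gap at most $6\Gamma(n,C)$. Section 3 contains the main result. For $N\ge n$, every relaxation of $(U_n,C)$ whose size and penalty are at most $N$ has gap
$$\Omega\!\left(\frac{\Gamma(n,C)}{\log^{11}n\,\log^{10}N}\right).$$
It follows that for $n=\lceil C^{3/2}\rceil$ and penalty 2, improving the gap from $C^{1/2}$ to $C^{1/2-\varepsilon}$ takes size $\exp(C^{\Theta(\varepsilon)})$, for each fixed $0<\varepsilon<1/4$. Section 4 draws consequences for USNP-XY and its polytope, and Section 5 lists open questions. The analytic part of the proof is in the Appendix.

## 2. Upper bounds

### 2.1. Counting inequalities

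**Theorem 1.** *For every penalty $M\ge2$, the following hold.*

*(i) $(U_n,C)$ has a relaxation of size $O(n^2)$ and gap at most $6\Gamma(n,C)$.*

*(ii) For every set $U$ of potential USNP demands, possibly parallel, $(U,C)$ has a relaxation of size $O(|U|)$ and gap at most $6\sqrt C$.*

*Proof.* (i) Consider the system
$$0\le z_e\le1,\qquad t_v\ge z_e\ \ (v\in\{o_e,d_e\}),\qquad s=\sum_vt_v,\qquad s\ge\frac2{\sqrt C}\sum_ez_e .$$
A vehicle with $a$ pick-up stops and $b$ drop-off stops serves at most $\min\{ab,C\}\le\sqrt C(a+b)/2$ demands. The system is therefore a relaxation, with $t_v$ counting the stops at $v$.

Let $E$ have $m\ge1$ demands, and let $\nu=|V(E)|$. Choose one demand of $E$ at each station of $V(E)$. Each demand is chosen at most twice, so $\operatorname{lp}(E)\ge\nu$. The last inequality of the system gives $\operatorname{lp}(E)\ge2m/\sqrt C$. As $\operatorname{opt}(E)\le2m$, the gap is at most $\sqrt C$.

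Now let $g=\lceil\sqrt{m/C}\,\rceil$, and note that $g\le\nu$. Sort the demands by pick-up station and cut the list into at most $g$ groups of at most $gC$ demands. Sort each group by drop-off station and cut it into at most $g$ vehicles. If $E$ uses $\nu_1$ pick-up and $\nu_2$ drop-off stations, this solution has at most $g(\nu_1+g)$ pick-up stops and $g(\nu_2+g)$ drop-off stops. Hence
$$\operatorname{opt}(E)\le3g\nu\le3\nu+3\Big(\nu\cdot\frac{2m}{\sqrt C}\Big)^{1/2}\Big(\frac{\nu}{2\sqrt C}\Big)^{1/2}\le6\,n^{1/2}C^{-1/4}\operatorname{lp}(E),$$
where we used $\nu\le2n$ and $C\le n^2$.

(ii) A vehicle with $a$ stops serves at most $Ca$ demands. Number its stops consecutively, and define the length of a demand as the difference of the numbers of its endpoints. The lengths sum to at most $Ca$, so at most $\sqrt Ca$ demands are longer than $\sqrt C$. At most $\sqrt Ca$ station pairs have length at most $\sqrt C$. The vehicle thus serves at most $2\sqrt Ca$ distinct station pairs.

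Introduce a variable $w_\pi$ for each station pair $\pi$ occurring in $U$. The inequalities
$$0\le z_e\le1,\qquad w_{(o_e,d_e)}\ge z_e,\qquad Cs\ge\sum_ez_e,\qquad2\sqrt C\,s\ge\sum_\pi w_\pi$$
form a relaxation. If $E$ has $m$ demands on $m'$ distinct pairs, then $\operatorname{lp}(E)\ge\max\{m/C,\;m'/(2\sqrt C)\}$. Serving each pair separately costs at most $2m'+2m/C\le6\sqrt C\operatorname{lp}(E)$. $\square$

### 2.2. Larger formulations

The factor $\sqrt C$ can be reduced by enumerating small sets of stops.

**Theorem 2.** *For every integer $1\le\ell\le\sqrt C$ and every penalty $M\ge2$, $(U_n,C)$ has a relaxation of size $n^{O(\ell)}$ and gap at most $2(1+2\ln\ell)\sqrt{C/\ell}$.*

*Proof.* A *block* is a set $A\times A'\subseteq U_n$ with $1\le|A|,|A'|\le\ell$. Its cost is $|A|+|A'|$, and it fits in one vehicle. Give each block a nonnegative weight. Require that $0\le z_e\le1$, that the blocks containing $e$ have total weight at least $z_e$, and that the weighted cost of all blocks is at most $2\sqrt{C/\ell}\,s$.

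To check validity, consider a vehicle with $a$ stops. If $a\ge\sqrt{C\ell}$, cover its demands one by one, at cost at most $2C\le2\sqrt{C/\ell}\,a$. Otherwise, split its stops on each side into groups of at most $\ell$ and take all products of groups. Each stop then lies in at most $\lceil a/\ell\rceil\le2\sqrt{C/\ell}$ blocks.

Take an optimal point for $E$, and add weight $1-z_e$ to the block $\{e\}$ for each $e\in E$. This gives a fractional cover of $E$ of cost at most $2\sqrt{C/\ell}\operatorname{lp}(E)$. Blocks have at most $\ell^2$ elements, so the greedy bound for set cover (Chvátal, 1979) gives an integral cover at most $1+\ln\ell^2$ times as expensive. $\square$

## 3. Lower bounds

In this section and in the Appendix, we set
$$k=\lfloor\sqrt C\rfloor,\qquad q=\lceil4n/k\rceil,\qquad\rho=1/q .$$
Thus $4\le q\le4n$ and $k/(5n)\le\rho\le k/(4n)$. The *random instance* $E$ contains each demand of $U_n$ independently with probability $\rho$. We write $\xi_e$ for the indicator of $e\in E$.

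### 3.1. Random instances need many stops

**Lemma 1.** *With probability $1-O(n^{-2})$, the random instance satisfies $\operatorname{opt}(E)=\Omega(n\,\Gamma(n,C)/\log n)$.*

*Proof.* By the Chernoff bound, $|E|\ge nk/10$ except with probability $\exp(-n/40)$.

A set of $a$ stations spans at most $\rho a^2/4$ demands in expectation. A binomial variable reaches $t$ with probability at most $2^{-t}$ when $t$ is at least six times its mean. So the set spans more than $2\rho a^2+3a\log(2n)$ demands with probability at most $(2n)^{-3a}$. By the union bound, with probability $1-O(n^{-2})$ no set does.

Suppose then that a vehicle with $a$ stops serves $t\le C$ demands. Either $t\le6a\log(2n)$, or $t\le4\rho a^2$. In the second case, $t\le\sqrt C\sqrt t\le a\sqrt{Ck/n}$. Therefore
$$\operatorname{opt}(E)\ge\frac{nk/10}{\max\{6\log(2n),\ \sqrt{Ck/n}\}},$$
and the lemma follows from $k\ge\sqrt C/2$. $\square$

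### 3.2. A signed coupling with cheap instances

We construct a random set $F$ that needs few stops, and a signed measure on pairs $(E,F)$ under which $|E\setminus F|$ has mean zero. The measure will be almost nonnegative on every product of a nonnegative function of $E$ and a nonnegative function of $F$. A dual solution of a small linear program is a short sum of such products, so it cannot certify that $E$ is much more expensive than $F$.

Fix $N\ge n$ and put
$$D=\lceil10\log N\rceil,\quad d=2D,\quad r=d\big(1+\lceil\log(1+4n^3)\rceil\big),\quad R=2^{20}r^9,\quad B=2nRr .$$
Then $r$ is even, $r=O(\log n\log N)$, $r\ge140$ and $n\le2^{r/60}$. These facts and $q\le 4n$ give
$$(1+n^2q)^d\le2^r4^{-D},\qquad 8nR\le2^r.\tag{2}$$

Let $\omega=(\omega_1,\dots,\omega_R)$ consist of $R$ colorings of the $2n$ stations, where all colors $\omega_\tau(v)$ are independent and uniform in $[q]$. Let $F_\omega$ be the set of demands whose two endpoints have the same color in at least one coloring.

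**Lemma 2.** *With probability at least $1-2^{-r}$, we have $\operatorname{opt}(F_\omega)\le B$.*

*Proof.* The probability that some coloring gives one color to $kr$ stations on the same side is at most
$$2Rq\binom n{kr}q^{-kr}\le2^r\Big(\frac{3}{4r}\Big)^{kr}\le2^{-r}.$$
Suppose this does not happen. Split each side of each color class into at most $r$ groups of at most $k$ stations. Use one vehicle for each pick-up group and drop-off group of the same class. Such a vehicle has at most $k^2\le C$ demands to serve, and each station receives at most $r$ stops per coloring. $\square$

For a demand $e$ and an index $\tau\in[R]$, define the mean-zero variables
$$\chi_e=\frac{\xi_e-\rho}{1-\rho},\qquad X_{\tau,e}=q\cdot\mathbf 1[\omega_\tau(o_e)=\omega_\tau(d_e)]-1 .$$
For $S\subseteq U_n$ with $|S|\le d$, put
$$\chi_S=\prod_{e\in S}\chi_e,\qquad X_S=\operatorname*{avg}_{\iota:S\hookrightarrow[R]}\ \prod_{e\in S}X_{\iota(e),e},$$
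where the average runs over all injective maps. For a function $u$ of $E$, define
$$\Lambda_\omega(u)=\sum_{|S|\le d}\mathbb E[u\chi_S]\,X_S(\omega).\tag{3}$$

Averaging over all maps $\iota$ would give the truncation of an ordinary planted distribution, in which $E$ is sampled from $F_\omega$. We use injective maps so that distinct demands are served in distinct colorings. This removes the correlations between demands that share a vehicle.

The functional has three elementary properties:
$$\mathbb E_\omega\Lambda_\omega(u)=\mathbb Eu,\tag{4}$$
$$\Lambda_\omega(\xi_e)=0\quad\text{if }e\notin F_\omega,\tag{5}$$
$$|\Lambda_\omega(u)|\le2^r4^{-D}\,\mathbb E|u|.\tag{6}$$
Equation (4) holds because $\mathbb EX_S=0$ for $S\ne\emptyset$. Equation (5) follows from $\Lambda_\omega(\xi_e)=\rho(1+X_{\{e\}})$. Inequality (6) follows from $|\chi_S|\le1$, $|X_S|\le q^{|S|}$ and (2).

The next property is the core of the argument.

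**Theorem 3.** *Every function $u$ of $E$ with values in $[0,1]$ satisfies $\mathbb E_\omega[\Lambda_\omega(u)^-]\le2^{-D}$.*

*Proof.* See Appendix C. $\square$

### 3.3. The weakness of small relaxations

**Theorem 4.** *Let $N\ge n$, and fix a relaxation of $(U_n,C)$ whose size and penalty are at most $N$. With probability at least $1-1/N$, the random instance satisfies*
$$\operatorname{lp}(E)<B+1=O\big(n(\log n\log N)^{10}\big).$$

*Proof.* Take a system with at most $N$ inequalities that projects onto $P$. For each $F\subseteq U_n$, fix a solution that projects to $(\mathbf 1_F,\operatorname{opt}(F))$. Let $g_j(F)\ge0$ be its slack in inequality $j$, and put $g_0=1$.

Let $\gamma(E)$ be the indicator of the event $\operatorname{lp}(E)\ge B+1$. If $\gamma(E)=1$, linear programming duality gives multipliers $u_j(E)\ge0$ such that
$$\operatorname{opt}(F)+M|E\setminus F|-B-1=\sum_{j\ge0}u_j(E)g_j(F)\qquad\text{for all }F.$$
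Put $u_j(E)=0$ if $\gamma(E)=0$. Then, for all $E$ and $F$,
$$\begin{aligned}&M|E\setminus F|+\gamma(E)(\operatorname{opt}(F)-B)^+-\gamma(E)\\&\qquad=\sum_{j\ge0}u_j(E)g_j(F)+M\sum_{e\in U_n}(1-\gamma(E))\,\xi_e\,\mathbf 1[e\notin F]+\gamma(E)(B-\operatorname{opt}(F))^+ .\end{aligned}\tag{7}$$

The left-hand side is at most $H=(M+2)n^2$. The right-hand side is a sum of at most $N+n^2+2$ terms, each a nonnegative function of $E$ times a nonnegative function of $F$. Every term is at most $H$ everywhere, so it can be written as $H\,u(E)g(F)$ with $u$ and $g$ taking values in $[0,1]$.

Substitute $F=F_\omega$ in (7), apply $\Lambda_\omega$, and take the expectation over $\omega$. By Theorem 3, each term on the right contributes at least $-H2^{-D}$. On the left:

- the first term contributes $0$, by (5);
- the second contributes at most $H4^{-D}$, by Lemma 2 and (6);
- the third contributes $-\mathbb E\gamma$, by (4).

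Consequently,
$$\mathbb E\gamma\le(N+n^2+3)H2^{-D}\le3N^2\cdot2N^3\cdot N^{-10}\le1/N.\qquad\square$$

**Theorem 5.** *There is an absolute constant $c>0$ such that, for $N\ge n$, every relaxation of $(U_n,C)$ whose size and penalty are at most $N$ has gap at least*
$$\frac{c\,\Gamma(n,C)}{\log^{11}n\,\log^{10}N}.$$

*Proof.* For large $n$, the conclusions of Lemma 1 and Theorem 4 hold together with positive probability. For bounded $n$, the claim follows by decreasing $c$, since every gap is at least 1. $\square$

For example, take $C=\lfloor n^{2/3}\rfloor$ and a fixed $0<\delta<1/30$. Relaxations with size and penalty at most $2^{n^\delta}$ then have gap at least $n^{1/3-10\delta-o(1)}$.

**Corollary 1.** *Fix $0<\varepsilon<1/4$, and let $n=\lceil C^{3/2}\rceil$ and $M=2$. As $C\to\infty$, the least size of a relaxation of $(U_n,C)$ with gap at most $C^{1/2-\varepsilon}$ lies between $\exp(C^{\varepsilon/10-o(1)})$ and $\exp(C^{2\varepsilon+o(1)})$.*

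*Proof.* Here $\Gamma(n,C)=\sqrt C$. Apply Theorem 5 for the lower bound, and Theorem 2 with $\ell=\lceil C^{2\varepsilon}\log^3C\rceil$ for the upper bound. $\square$

**Remark 1.** Theorems 4 and 5 also apply to any set of potential demands containing $U_n$, and to $k$-Edge-Partitioning on all graphs with $2n$ nodes. Indeed, projecting out the other coordinates of $z$ does not increase the size, and it preserves $\operatorname{lp}(E)$ for $E\subseteq U_n$. In particular, the exponent $1/2$ in Theorem 1(ii) is optimal for general USNP among relaxations of polynomial size and penalty.

## 4. Consequences for formulation USNP-XY

### 4.1. Strengthening each vehicle

Every facet-defining inequality found by Baïou et al. (2022) involves a single vehicle. For strengthenings of this kind, no penalty is needed.

A *vehicle relaxation* is a polytope $Q\subseteq[0,1]^{U_n}\times[0,1]^V$ that contains $(\mathbf 1_F,\mathbf 1_{V(F)})$ for every $F\subseteq U_n$ with $|F|\le C$. For an instance $E$ with a fleet $K$ of $m=|E|$ vehicles, let
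$$\operatorname{lp}_Q(E)=\min\Big\{\sum_{i\in K}\sum_{v\in V}y^i_v:\ (x^i,y^i)\in Q\ \ (i\in K),\quad\sum_{i\in K}x^i_e\ge1\ \ (e\in E)\Big\}.$$
The usual single-vehicle inequalities remain satisfied when $x$ is decreased toward zero. For such $Q$, the value is unchanged if the covering constraints are made equations and the variables $x_e^i$ with $e\notin E$ are deleted, as in (1).

**Corollary 2.** *Let $Q$ be a vehicle relaxation with an extended formulation of size at most $N$, where $N\ge n$. With probability at least $1-1/N$, the random instance satisfies $\operatorname{lp}_Q(E)=O(n(\log n\log N)^{10})$.*

*Proof.* Let $P$ be the projection onto $(z,s)$ of the system
$$(z,y)\in\theta Q,\qquad z\le\mathbf 1,\qquad s=\sum_vy_v,\qquad0\le\theta\le s/2 .$$
Homogenizing the formulation of $Q$ shows that $P$ has size at most $N+n^2+2$. It contains $(\mathbf 1_F,\operatorname{opt}(F))$: take $\theta$ to be the number of nonempty vehicles in an optimal solution for $F$. Use the penalty $M=2$.

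Take an optimal point for $E$, and add $\sum_{e\in E}(1-z_e)(\mathbf 1_{\{e\}},\mathbf 1_{\{o_e,d_e\}})$ to $(z,y)$. The resulting vector covers $E$ and has cost $\operatorname{lp}(E)$. It lies in $\theta'Q$ for some $\theta'\le\operatorname{lp}(E)/2\le m$. Since $0\in Q$, dividing it by $m$ gives a point of $Q$. Using this point for every vehicle shows that $\operatorname{lp}_Q(E)\le\operatorname{lp}(E)$. Now apply Theorem 4. $\square$

**Remark 2.** The tree and girth inequalities of Baïou et al. (2022) are too numerous for Corollary 2 to say anything useful about them, but they can be checked directly. Let $E\subseteq U_n$ have $m\ge4$ demands and maximum degree at most $C$, where $C\ge2\log(2n)+2$. Put $x^i_e=1/m$ and $y^i_v=4/m$. This point has cost at most $8n$ and satisfies (1). It also satisfies:

- the strong capacity inequalities $\sum_{e\ni v}x^i_e\le Cy^i_v$, and their rounded sums $\sum_iy^i_v\ge\lceil\deg(v)/C\rceil$;
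- the tree inequalities $\sum_{e\in S}x^i_e\le\sum_{v\in V(S)}(\deg_S(v)-1)y^i_v$, for trees $S$ with $C+1$ edges, since the coefficients on the right sum to $C$;
- the girth inequalities $(C+1)\sum_{e\in S}x^i_e\le C\sum_{v\in V(S)}y^i_v$, for $S$ of girth greater than $C$, and their rounded sums $\sum_i\sum_{v\in V(S)}y^i_v\ge|S|+\lceil|S|/C\rceil$.

For the last item, a graph of minimum degree at least 3 on at most $2n$ nodes has a cycle of length at most $2\log(2n)+2$. So $S$ is 2-degenerate and $|S|\le2|V(S)|$. For this range of $C$, the random instance meets the hypotheses with probability tending to 1.

### 4.2. The polytope of a single instance

The lower bound also limits formulations tailored to one instance, provided that they must handle all nonnegative costs.

**Corollary 3.** *Let $C\ge8$ and $N\ge n$, and consider USNP-XY for the instance $U_n$ with $n^2$ vehicles. Let $Q$ be a polytope that contains all integer solutions, lies in the linear relaxation of (1), and has an extended formulation of size at most $N$. Then there is an objective in $(x,y)$ with coefficients in $\{0,1,2\}$ for which the ratio of the integer minimum to the minimum over $Q$ is at least the bound of Theorem 5.*

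*Proof.* Let $K_1$ consist of $\lfloor n^2/2\rfloor$ vehicles. Map $Q$ to the space of $(z,s)$ by $z_e=\sum_{i\in K_1}x^i_e$ and $s=\sum_{i\in K_1}\sum_vy^i_v$.

Two vehicles that are at most half full can be merged at no extra cost. So each $F\subseteq U_n$ has an optimal solution with at most $2n^2/C+1\le|K_1|$ vehicles, and the vehicles outside $K_1$ can carry $U_n\setminus F$. The image of $Q$ is therefore a relaxation, and we give it penalty 2. For an instance $E$, its objective pulls back to
$$\sum_{i\in K_1}\sum_vy^i_v+2\sum_{i\notin K_1}\sum_{e\in E}x^i_e,$$
whose integer minimum is $\operatorname{opt}(E)$. Apply Theorem 5. $\square$

## 5. Concluding remarks

For Intersection-USNP without parallel demands, the counting bound $\max\{|V(E)|,\,2|E|/\sqrt C\}$ has, up to logarithmic factors, the best worst-case gap of any demand-independent relaxation with polynomial size and penalty. The result is asymptotic and its constants are large. It does not rule out useful reformulations at small capacities.

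Three questions remain open. The first is the exact dependence on the size: when $\Gamma(n,C)=\sqrt C$, Theorem 2 gains a factor of about $\sqrt{\log N}$, while Theorem 5 allows about $\log^{10}N$. The second is whether the bound on the penalty can be removed for formulations that link the vehicles. This is a question about monotone linear programs in the sense of de Oliveira Oliveira and Pudlák (2019). The third is how much semidefinite formulations can gain, since our proof does not apply to them.

## Appendix A. Additional notation

We keep the parameters of Section 3. We write $\|f\|_r=(\mathbb E|f|^r)^{1/r}$ and $\xi_S=\prod_{e\in S}\xi_e$, and we put $h=2r^{3/2}$. Note that $\sqrt R=128h^3$.

**Definition 2.** Let $I\subseteq U_n$. A function $\varphi$ of the variables $\xi_e$, $e\notin I$, is *spread* if
$$0\le\varphi\le2^r,\qquad\mathbb E\varphi=1,\qquad\mathbb E[\varphi\,\xi_S]\le(8\rho)^{|S|}\quad\text{for all }S\subseteq U_n\setminus I.$$
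Its *coefficients* are the numbers $a_S=\mathbb E[\varphi\chi_S]$, for $S\subseteq U_n\setminus I$.

For $\mathcal T\subseteq[R]$, let $X_S^{\mathcal T}$ be defined like $X_S$, with the average taken over injections from $S$ into $\mathcal T$.

## Appendix B. Auxiliary lemmas

We use the inequality of Bonami (1970): a polynomial $f$ of degree at most $j$ in independent uniform signs satisfies $\|f\|_r\le(r-1)^{j/2}\|f\|_2$. The first lemma follows the replacement argument of Keevash et al. (2024) and Keller et al. (2023).

**Lemma 3.** *Let $\eta_1,\dots,\eta_t$ be independent random variables with finite ranges, where $t+1\le2^r$. Let $f=\sum_{|S|=j}f_S$, where $f_S$ depends only on $\eta_S=(\eta_i)_{i\in S}$ and has mean zero in each of these variables when the others are fixed. Then*
$$\|f\|_r\le h^j\max_{J,\;\eta_J}\Big(\sum_{S\supseteq J}\mathbb E[f_S^2\mid\eta_J]\Big)^{1/2},$$
*where $J$ ranges over the subsets of $[t]$ of size at most $j$.*

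*Proof.* Let $a$ be real, let $Z$ have mean zero, and let $Z'$ be symmetric with the same variance as $Z$. For $2\le i\le r$ we have $|a|^{r-i}|Z|^i\le a^{r-2}Z^2+Z^r$. Also $\sum_{i\ge2}\binom rir^{-i}<1$. Since $r$ is even, the binomial theorem gives
$$\mathbb E(a+Z/r)^r\le a^r+a^{r-2}\mathbb EZ^2+\mathbb EZ^r\le\mathbb E(a+Z')^r+\mathbb EZ^r.\tag{B.1}$$

For each $i$, choose an orthonormal basis of the mean-zero functions of $\eta_i$. Then $f$ is a polynomial in these basis functions, and each monomial has $j$ factors with distinct indices $i$. Dividing every basis function by $r$ turns $f$ into $r^{-j}f$.

Apply (B.1) for $i=1,\dots,t$ in turn, each time conditioning on all other variables. Each application replaces a term by two terms. In the first, the scaled basis functions of $\eta_i$ are replaced by fresh independent signs. In the second, only the monomials involving $\eta_i$ are kept, and the scaling at $i$ is removed. We obtain
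$$\mathbb E(r^{-j}f)^r\le\sum_{|J|\le j}\mathbb E(f^J)^r,$$
where $f^J$ is $\sum_{S\supseteq J}f_S$ with all basis functions outside $J$ replaced by signs.

Given $\eta_J$, the function $f^J$ has degree at most $j$ in the signs. By orthonormality, its second moment is $\sum_{S\supseteq J}\mathbb E[f_S^2\mid\eta_J]$. There are at most $(t+1)^j\le2^{rj}$ sets $J$. Bonami's inequality now gives the claim, with the factor $r^j\cdot2^j\cdot r^{j/2}=h^j$. $\square$

By (2), Lemma 3 applies both to the $n^2$ variables $\xi_e$ and to the $2nR$ variables $\omega_\tau(v)$.

**Lemma 4.** *Let $\varphi$ be spread and let $j\le d$. For $J\subseteq U_n\setminus I$ with $|J|\le j$, put $A_J=\big(\sum_{S\supseteq J,\,|S|=j}a_S^2\big)^{1/2}$. Then*
$$A_J\le4\,(10\rho)^{|J|}\,(2h\sqrt\rho)^{\,j-|J|}.$$

*Proof.* Let $\Phi$ be the maximum over $J$ of $A_J/\big((10\rho)^{|J|}(2h\sqrt\rho)^{j-|J|}\big)$. We may assume $\Phi>0$. Fix a set $J$ attaining the maximum, and put
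$$t=j-|J|,\qquad f=\sum_{S\supseteq J,\,|S|=j}a_S\,\chi_{S\setminus J},\qquad w=\varphi\,|\chi_J|.$$
Then $A_J^2=\mathbb E[\varphi\chi_Jf]\le\mathbb E[w|f|]$.

We have $w\le2^r$. Since $|\chi_e|\le\xi_e+2\rho$ and $\varphi$ is spread, we also have $\mathbb Ew\le(10\rho)^{|J|}$. Hölder's inequality and $q^d\le2^r$ give
$$A_J^2\le(\mathbb Ew)^{1-1/r}\big(\mathbb E[w|f|^r]\big)^{1/r}\le4\,(10\rho)^{|J|}\,\|f\|_r.\tag{B.2}$$

Next, $|\chi_e|\le1$ and $\mathbb E\chi_e^2\le2\rho$. Lemma 3 and the definition of $\Phi$ yield
$$\|f\|_r\le h^t\max_{J'\supseteq J}(2\rho)^{(j-|J'|)/2}A_{J'}\le\Phi\,(10\rho)^{|J|}(h\rho)^t\max_{0\le i\le t}10^i(2\sqrt2\,h)^{t-i}.$$
Both $10$ and $2\sqrt2h$ are at most $4h$, so $\|f\|_r\le\Phi(10\rho)^{|J|}(4h^2\rho)^t$. On the other hand, $A_J^2=\Phi^2(10\rho)^{2|J|}(4h^2\rho)^t$. Substituting both in (B.2) gives $\Phi\le4$. $\square$

**Lemma 5.** *Let $\varphi$ be spread, let $\mathcal T\subseteq[R]$ have at least $R-r$ elements, and put $c_j=\sum_{|S|=j}a_SX_S^{\mathcal T}$. Then $c_0=1$, and $\|c_j\|_r\le8^{-j}$ for $1\le j\le d$.*

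*Proof.* We have $c_0=\mathbb E\varphi=1$. Let $j\ge1$, and let $L$ be the number of injections from a set of size $j$ into $\mathcal T$. Then $L\ge(R/2)^j$ and
$$c_j=\sum_{|S|=j}\ \sum_{\iota:S\hookrightarrow\mathcal T}\frac{a_S}{L}\prod_{e\in S}X_{\iota(e),e}.$$
The term indexed by $(S,\iota)$ depends on the $2j$ colors $\omega_{\iota(e)}(o_e)$ and $\omega_{\iota(e)}(d_e)$, $e\in S$. As $\iota$ is injective, these colors are distinct variables and the term has mean zero in each of them. Moreover, this set of variables determines $(S,\iota)$. So Lemma 3 applies with degree $2j$.

Fix some of the color variables and their values, and consider the terms that involve all of them. If there is such a term, at most two variables are fixed in each coloring. Say that exactly two are fixed in $i$ colorings. These determine a set $J$ of $i$ demands contained in $S$, together with the restriction of $\iota$ to $J$. For each $S\supseteq J$, at most $R^{j-i}$ injections remain.

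The factor of a demand in $J$ has square at most $q^2$. Every other factor has at least one free color, so its conditional second moment is $q-1$. The factors are conditionally independent. By Lemma 4 and $\rho q=1$, the quantity maximized in Lemma 3 is therefore at most
$$\Big(\frac2R\Big)^jA_J\,q^i\,(qR)^{(j-i)/2}\le4\Big(\frac{20}R\Big)^i\Big(\frac{4h}{\sqrt R}\Big)^{j-i}\le4\Big(\frac{4h}{\sqrt R}\Big)^j.$$
Hence $\|c_j\|_r\le4\,(4h^3/\sqrt R)^j=4\cdot32^{-j}\le8^{-j}$. $\square$

## Appendix C. Proof of Theorem 3

Let $u$ be a function of $E$ with values in $[0,1]$. The proof has four steps:

- (i) split $u$ into pieces, each of which fixes some demands and is spread on the others;
- (ii) compute $\Lambda_\omega$ on one piece;
- (iii) bound the negative part of this value;
- (iv) sum the errors.

**Step (i).** Start with $u'=u$, and repeat the following while $\mathbb Eu'\ge2^{-r}$. Choose a set $I\subseteq U_n$ of maximum size such that
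$$\mathbb E[u'\xi_I]\ge(8\rho)^{|I|}\,\mathbb Eu'.\tag{C.1}$$
The empty set qualifies, so $I$ exists. Record the *piece* $u'\xi_I$, whose *mass* is $\mu=\mathbb E[u'\xi_I]$, and replace $u'$ by $u'(1-\xi_I)$. The support of $u'$ shrinks at each step, so the process ends. It writes $u$ as a sum of pieces and a nonnegative remainder of mean less than $2^{-r}$.

Consider one piece, and let $u'$ be the function from which it was taken. Let $u'_I$ be $u'$ with the variables in $I$ set to 1. By (C.1),
$$1\ge\mathbb Eu'_I=\mu\rho^{-|I|}\ge8^{|I|}\,\mathbb Eu'\ge8^{|I|}2^{-r}.\tag{C.2}$$
Thus $|I|\le r$, and $\varphi=u'_I/\mathbb Eu'_I$ is at most $2^r$. For nonempty $S$ disjoint from $I$, the maximality of $I$ gives
$$\mathbb E[\varphi\xi_S]=\frac{\mathbb E[u'\xi_{I\cup S}]}{\mathbb E[u'\xi_I]}\le(8\rho)^{|S|}.$$
So $\varphi$ is spread, and the piece equals $\mu\rho^{-|I|}\xi_I\varphi$.

When the first piece with $|I|=i$ is recorded, (C.2) shows that $\mathbb Eu'\le8^{-i}$. Hence all pieces with $|I|=i$ together have mass at most $8^{-i}$.

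**Step (ii).** Let $f=\mu\rho^{-|I|}\xi_I\varphi$ be a piece, and let $a_S$ be the coefficients of $\varphi$. Since $\xi_e\chi_e=\xi_e$, we have $\mathbb E[f\chi_{T\cup S}]=\mu a_S$ for all $T\subseteq I$ and $S\subseteq U_n\setminus I$.

A uniform injection from $I\cup S$ into $[R]$ restricts to a uniform injection on $T\cup S$. We may choose it first on $I$ and then on $S$. Definition (3) therefore gives
$$\frac{\Lambda_\omega(f)}\mu=\operatorname*{avg}_{\iota:I\hookrightarrow[R]}\ \sum_{T\subseteq I}\Big(\prod_{e\in T}X_{\iota(e),e}\Big)\sum_{j=0}^{d-|T|}c_j^\iota,\tag{C.3}$$
where $c_j^\iota$ is the variable of Lemma 5 for $\mathcal T=[R]\setminus\iota(I)$. The inner sum is empty if $|T|>d$.

For fixed $\iota$, the variables $X_{\iota(e),e}$, $e\in I$, are independent of each other and of the family $(c_j^\iota)_j$. Each has mean 0 and absolute mean at most 2. In particular,
$$\sum_{T\subseteq I}\mathbb E\Big|\prod_{e\in T}X_{\iota(e),e}\Big|\le3^{|I|}.\tag{C.4}$$

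**Step (iii).** Suppose first that $|I|\le D$. Since $d=2D$, the expression averaged in (C.3) equals
$$(1+Z)\prod_{e\in I}(1+X_{\iota(e),e})+\sum_{T\subseteq I}\Big(\prod_{e\in T}X_{\iota(e),e}\Big)\sum_{j=D+1}^{d-|T|}c_j^\iota,\qquad\text{where }Z=\sum_{j=1}^Dc_j^\iota .$$
The product over $I$ is nonnegative, has mean 1, and is independent of $Z$. Lemma 5 gives $\|Z\|_r\le1/7$, so $\mathbb E(1+Z)^-\le\mathbb E|Z|^r\le7^{-r}$. By (C.4) and Lemma 5, the sum over $T$ has absolute mean at most $3^D8^{-D}/7$. The negative part is convex and subadditive, so
$$\mathbb E_\omega[\Lambda_\omega(f)^-]\le\mu\Big(7^{-r}+\frac17\Big(\frac38\Big)^D\Big).\tag{C.5}$$

If $|I|>D$, we take absolute values in (C.3). By (C.4) and Lemma 5,
$$\mathbb E_\omega|\Lambda_\omega(f)|\le\frac87\,3^{|I|}\mu.\tag{C.6}$$

**Step (iv).** The pieces with $|I|\le D$ have total mass at most 1, and those with $|I|=i>D$ have total mass at most $8^{-i}$. By (6), the remainder contributes at most $4^{-D}$. Summing (C.5) and (C.6) over the pieces gives
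$$\mathbb E_\omega[\Lambda_\omega(u)^-]\le7^{-r}+\frac17\Big(\frac38\Big)^D+\frac87\sum_{i>D}\Big(\frac38\Big)^i+4^{-D}\le\Big(\frac38\Big)^D+2\cdot4^{-D}.$$
Since $D\ge10$, this is at most $2^{-D}$. $\square$
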